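\documentclass[10pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Let}{\coloneqq}
\newcommand{\basis}{F_{\mathrm b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\conv}{conv}

\title[From Three Dualizations to One Elimination]
{From Three Dualizations to One Elimination:\\
A Short Proof of the Steady-State Equilibrium\\ in Dynamic Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A diagnosis filter that protects a power system has to work against an attacker
who knows the filter. Pan, Palensky and Mohajerin Esfahani studied this game for
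linear dynamics, filters of fixed order with bounded coefficients, and constant
attacks from a nonempty polyhedron. Their main theorem says that, for the
steady-state residual, each player's problem is a linear program and the two
values coincide. Its proof applies strong duality three times and removes a
bilinear term by a case analysis. In this article, we give a shorter proof that
quotes no duality, separation or minimax theorem. Two one-line estimates place
the game between the two linear programs, and one Fourier--Motzkin elimination,
carried out in full, closes the gap. The optimal filter comes out as an average
of sign vectors. The same elimination lemma proves their other theorem, the
finite reformulation for the transient residual. We also restore a scale factor
that the original steady-state statement needs when the coefficient bound
differs from one.
\end{abstract}

\maketitle

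%===============================================================================
\section{Introduction}\label{sec:intro}

Power systems are operated on the basis of measurements that travel through
vulnerable communication networks. An adversary who alters several of them in a
coordinated way can make the false data look like a genuine operating point. A
guarantee for a detector should therefore cover a whole family of attacks,
including those chosen after the detector has been fixed.

\medskip
\paragraph*{\bf Literature on anomaly detection}
Coordinated injections that evade static bad data detection were exhibited
in~\cite{Liu}. Dynamic residual generators, developed in~\cite{Nyberg} for
differential-algebraic models and designed by optimization in~\cite{Esfahani},
also use the evolution of the measurements. Pan, Palensky and Mohajerin
Esfahani~\cite{Pan} make such a filter robust to a polyhedron of constant
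attacks. Their main result~\cite[Theorem~4.7]{Pan} turns the steady-state design
into a linear program, and shows that knowing the attack in advance would not
improve the worst-case performance.

The payoff of this game is convex, and in general not concave, in the variable
of the maximizing player. The proof in~\cite{Pan} first dualizes the attacker's
inner problem, which produces a bilinear constraint, and then removes the
bilinearity by distinguishing three cases. It next dualizes the filter's inner
problem, and dualizes once more to compare the two outcomes. The
follow-up~\cite{PanHF} recalls the reformulation, and we know of no other proof
in the literature. This leads to the following question:
\begin{center}
\emph{Can both linear programs and the equilibrium be obtained together, from
one elementary construction?}
\end{center}

\medskip
\paragraph*{\bf Related work}
The tools in our answer are classical. Solving bilinear games on polyhedra by a
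dual pair of linear programs goes back to Charnes~\cite{Charnes} and
Wolfe~\cite{Wolfe}. That Fourier--Motzkin elimination yields multipliers is
explained by Kuhn~\cite{Kuhn} and by Dantzig and Eaves~\cite{Dantzig}; see
also~\cite[Chapter~2]{Martin}, and~\cite{Stengel} for other routes to duality.
Closest in method is Voorneveld~\cite{Voorneveld}, who proves the minimax
theorem for matrix games by eliminating all variables but the value and
selecting the tightest remaining inequality. Lemma~\ref{lem:elim} below is that
argument with a polyhedron in place of a simplex. It is a form of linear
programming duality, and we claim no novelty for it. Writing the $\ell_1$-norm
as a maximum over sign vectors is also standard; see, e.g., \cite{Vaserstein}.

\medskip
\paragraph*{\bf Our contributions}
The theorems are due to~\cite{Pan}; what we add is a shorter route to them.
For any filter order, any coefficient bound $\eta>0$, and any nonempty, possibly
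unbounded, polyhedron of attacks, we do the following.
\begin{itemize}
\item[(i)] We prove the steady-state theorem by a single elimination, which
delivers the filter, the attack and optimal solutions of both linear programs at
once (Theorem~\ref{thm:steady}). Neither inner problem is dualized, so the
bilinear program and its case analysis do not arise.
\item[(ii)] We derive the transient reformulation~\cite[Theorem~4.3]{Pan} from
the same lemma, with no separate minimax interchange
(Theorem~\ref{thm:transient}).
\item[(iii)] We restore a factor $\eta$ in the attacker's linear program. It
changes the value of that program but not its optimizers (Remark~\ref{rem:eta}).
\end{itemize}

Section~\ref{sec:prob} recalls the model and the games. Section~\ref{sec:detect}
proves the elimination lemma and states the two theorems, whose proofs are in
Appendix~I. No proof depends on a cited result.

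\medskip
\paragraph*{\bf Notation}
Vector inequalities are componentwise, $\one$ is the all-ones column, and
$\conv(\cS)$ is the set of convex combinations of elements of $\cS$. We write
$\|u\|_1=\sum_i|u_i|$ and $\|u\|_\infty=\max_i|u_i|$. The vectors $s$, $N_i$ and
$\bar N$ are rows.

%===============================================================================
\section{Problem Statement}\label{sec:prob}

\subsection{System and filter modeling}
The model of~\cite{Pan} is
\[
(H_0+qH_1)\,x[k]+L(q)\,y[k]+Ff[k]=0,
\]
a system of $n_r$ equations in which $q$ is the time shift, $x$ collects the
unknown states and disturbances, $y$ is measured, and $f$ is the attack. A
filter of order $d_N$ is a polynomial row $N(q)=\sum_{i=0}^{d_N}N_iq^i$. It
outputs the residual $a(q)^{-1}N(q)L(q)y$, where $a(q)$ is a fixed stable
polynomial. Once launched, the attack is constant and equal to $\basis\alpha$,
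with a given basis matrix $\basis$ and coefficients $\alpha\in\R^d$. Put
$m\Let(d_N+1)n_r$ and
\[
\bar N\Let\begin{bmatrix}N_0&\cdots&N_{d_N}\end{bmatrix},\qquad
\bar H\Let\begin{bmatrix}H_0&H_1&&\\&\ddots&\ddots&\\&&H_0&H_1\end{bmatrix},\qquad
\bar F\Let\begin{bmatrix}F\basis\\\vdots\\F\basis\end{bmatrix},
\]
where $\bar H$ and $\bar F$ have $m$ rows. The identity $N(q)(H_0+qH_1)=0$,
which removes $x$ from the residual, reads $\bar N\bar H=0$. The strategy sets
of the filter and the attacker are
\[
\cN\Let\{\bar N\in\R^{1\times m}\mid \bar N\bar H=0,\ \|\bar N\|_\infty\le\eta\},
\qquad
\cA\Let\{\alpha\in\R^d\mid A\alpha\ge b\}.
\]

\begin{As}[Admissible data]\label{ass}
The bound $\eta$ is positive and the polyhedron $\cA$ is nonempty.
\end{As}

This is implicit in~\cite{Pan}; the empty case is treated in
Section~\ref{subsec:disc}. We impose no rank, boundedness or interior-point
condition.

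\subsection{Challenge: the order of play}
For $\bar N\in\cN$, the transfer function from the attack to the residual has,
up to sign, the numerator coefficients $N_iF\basis\alpha$, and the residual
settles at $-a(1)^{-1}\bar N\bar F\alpha$. Accordingly, the transient design
problem is
\begin{equation}\label{eq:gamma}
\gamma^\star\Let\max_{\bar N\in\cN}\ \min_{\alpha\in\cA}\
\max_{0\le i\le d_N}|N_iF\basis\alpha|,
\end{equation}
and the steady-state game, in its two orders of play, has the values
\begin{equation}\label{eq:game}
\mu^\star\Let\max_{\bar N\in\cN}\ \min_{\alpha\in\cA}\ |\bar N\bar F\alpha|,
\qquad
\varphi^\star\Let\min_{\alpha\in\cA}\ \max_{\bar N\in\cN}\ |\bar N\bar F\alpha|.
\end{equation}
For now the extrema may be read as suprema and infima; all of them turn out to
be attained. As for any payoff, $\mu^\star\le\varphi^\star$. The task is to show
equality and to compute the common value.

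%===============================================================================
\section{Robust Dynamic Detection by Elimination}\label{sec:detect}

\subsection{Preliminaries: one elimination}

\begin{Lem}[Elimination certificate]\label{lem:elim}
Let $\cS=-\cS$ be a finite nonempty set of row vectors, let $G$ be a matrix of
matching size, and let $\cZ=\{z\in\R^n\mid Mz\ge b\}$ be nonempty. Then
$g(z)\Let\max_{s\in\cS}sGz$ has a minimizer $z^\star$ on $\cZ$, and there are
$s^\star\in\conv(\cS)$ and $\lambda^\star\ge0$ such that
\[
s^\star G=\lambda^{\star\top}M,\qquad b^\top\lambda^\star=g(z^\star).
\]
\end{Lem}

\begin{proof}
Let $T$ be the set of $t\in\R$ such that $t\ge g(z)$ for some $z\in\cZ$, that
is, such that the finite system
\begin{equation}\label{eq:system}
t-sGz\ge0\quad(s\in\cS),\qquad Mz-b\ge0
\end{equation}
has a solution $z$. The set $T$ is nonempty, and $T\subseteq[0,\infty)$ because
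$\cS=-\cS$.

Scale each inequality containing $z_1$ by a positive number so that $z_1$ has
coefficient $+1$ or $-1$. It is then a lower or an upper bound on $z_1$. Replace
these inequalities by all sums of one of each kind, if any, and keep the others.
The sums are free of $z_1$. They say that no lower bound exceeds an upper bound,
which is exactly the condition for a suitable $z_1$ to exist.

After doing the same for $z_2,\dots,z_n$, we have described $T$ by finitely many
nonnegative combinations of~\eqref{eq:system} in which $z$ has cancelled. In
terms of its weights $\beta_s\ge0$ and $\lambda\ge0$, each of them reads
\[
\Big(\sum_{s}\beta_s\Big)\,t\ \ge\ b^\top\lambda,
\qquad\text{where}\qquad
\Big(\sum_{s}\beta_s s\Big)G=\lambda^\top M .
\]
Those with $\beta=0$ do not involve $t$ and are true since $T\ne\emptyset$, so
we discard them. At least one remains since $T\neq\R$. Scale the remaining ones
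so that $\sum_s\beta_s=1$, choose one, $(\beta^\star,\lambda^\star)$, with the
largest $b^\top\lambda$, and put $s^\star\Let\sum_s\beta^\star_s s$. Then
$T=[b^\top\lambda^\star,\infty)$. By the definition of $T$, this says that $g$
attains its minimum on $\cZ$ and that the minimum is $b^\top\lambda^\star$.
\end{proof}

\subsection{Transient behavior}
Letting $\cS$ consist of the filter coefficients and their negatives gives the
first result.

\begin{Thm}[{Finite reformulation; cf.~\cite[Theorem~4.3]{Pan}}]\label{thm:transient}
Under Assumption~\ref{ass}, the extrema in~\eqref{eq:gamma} are attained and
\begin{equation}\label{eq:finite}
\begin{array}{rcl}
\gamma^\star=&\max\limits_{\bar N,\,\beta,\,\lambda}& b^\top\lambda\\
&\text{s.t.}&\sum\limits_{i=0}^{d_N}(\beta_{2i}-\beta_{2i+1})N_iF\basis=\lambda^\top A,\\[2mm]
&&\one^\top\beta=1,\quad\beta\ge0,\quad\bar N\in\cN,\quad\lambda\ge0,
\end{array}
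\end{equation}
where $\beta$ has the components $\beta_0,\dots,\beta_{2d_N+1}$.
\end{Thm}

\begin{proof}
The argument is given in Appendix~I.1.
\end{proof}

\subsection{Steady-state behavior}
For the main result, $\cS$ is the set of corners of the cube $[-\eta,\eta]^m$.
A corner need not be an admissible filter, but the average $s^\star$ selected by
the elimination will be.

\begin{Thm}[{Linear programs and equilibrium; cf.~\cite[Theorem~4.7]{Pan}}]\label{thm:steady}
Under Assumption~\ref{ass}, the linear programs
\begin{subequations}
\begin{align}
P&\Let\max_{\bar N,\,\lambda}\ \big\{\,b^\top\lambda\ \big|\
\bar N\bar F=\lambda^\top A,\ \ \bar N\in\cN,\ \ \lambda\ge0\,\big\},\label{eq:P}\\
D&\Let\min_{v_1,\,v_2,\,w,\,\alpha}\ \big\{\,\eta\,\one^\top(v_1+v_2)\ \big|\
\bar Hw+v_1-v_2=\bar F\alpha,\ \ v_1,v_2\ge0,\ \ A\alpha\ge b\,\big\}\label{eq:D}
\end{align}
\end{subequations}
have optimal solutions, and
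\[
P=\mu^\star=\varphi^\star=D .
\]
Moreover, the components $\bar N^\star$ and $\alpha^\star$ of any optimal
solutions form a Nash equilibrium:
\begin{equation}\label{eq:saddle}
|\bar N\bar F\alpha^\star|\ \le\ \mu^\star\ \le\ |\bar N^\star\bar F\alpha|
\qquad\text{for all }\bar N\in\cN,\ \alpha\in\cA .
\end{equation}
\end{Thm}

\begin{proof}
The argument is given in Appendix~I.2.
\end{proof}

\begin{Rem}[The factor $\eta$]\label{rem:eta}
In~\cite{Pan}, the objective of~\eqref{eq:D} is printed without $\eta$. That
program has the same optimizers and the value $\varphi^\star/\eta$, so the
printed identity holds precisely when $\eta=1$ or $\varphi^\star=0$. The factor
does matter. For the scalar system $X[k+1]=0$, $Y[k]=X[k]+f[k]$ with $d_N=1$,
$\basis=1$ and $\cA=[1,\infty)$, the admissible filters are $N(q)=c\,[\,1\ \ q\,]$
with $|c|\le\eta$. Here $\bar N\bar F=c$, and so $\mu^\star=\varphi^\star=\eta$.
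\end{Rem}

\begin{Rem}[Distance interpretation]
By~\eqref{eq:D}, the value of the game is $\eta$ times the $\ell_1$-distance
between the attack signatures $\bar F\cA$ and the range of $\bar H$. The theorem
is thus a polyhedral case of classical minimum norm
duality~\cite[Chapter~5]{Luenberger}. As the distance is attained, the value is
zero exactly when $\bar F\alpha=\bar Hw$ for some $\alpha\in\cA$ and some $w$.
\end{Rem}

\subsection{Further discussions}\label{subsec:disc}
The following observations concern the scope of the theorems and are not used in
their proofs.

\subsubsection{Recovering the optimal strategies}
By~\eqref{eq:saddle}, solutions of the linear programs give optimal strategies.
Conversely, let $\hat\alpha$ attain $\varphi^\star$. Theorem~\ref{thm:steady}
for the polyhedron $\{\hat\alpha\}$ extends it to a solution of~\eqref{eq:D}.
Next, let $\hat N$ attain $\mu^\star>0$. Lemma~\ref{lem:elim} with
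$\cS=\{\pm\hat N\}$, $G=\bar F$ and $M=A$ gives $\alpha\in\cA$ and a feasible
point $(\theta\hat N,\lambda)$ of~\eqref{eq:P} with $|\theta|\le1$ and
$b^\top\lambda=|\hat N\bar F\alpha|=\mu^\star$. Since
$b^\top\lambda\le\lambda^\top A\alpha=\theta\hat N\bar F\alpha$, we have
$|\theta|=1$. So $\hat N$ or $-\hat N$ extends to a solution of~\eqref{eq:P}.

\subsubsection{Empty attack sets}
If $\cA=\emptyset$, eliminating $\alpha$ from $A\alpha\ge b$ as in
Lemma~\ref{lem:elim} leaves a false inequality $0\ge b^\top\lambda$ with
$\lambda\ge0$ and $\lambda^\top A=0$. Taking $\bar N=0$ and large multiples of
$\lambda$ shows that~\eqref{eq:finite} and~\eqref{eq:P} are unbounded. The
identities between the values then persist, with every value equal to $+\infty$.

\subsubsection{Convex attack sets}
It is remarked in~\cite[Definition~2.5]{Pan} that $\cA$ may be replaced by
another convex set. Indeed $\mu^\star=\varphi^\star$ for every nonempty convex
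$\cA$, with infima over $\alpha$. Given $\alpha_1,\dots,\alpha_k\in\cA$, apply
Theorem~\ref{thm:steady} to the basis matrix
$\basis[\,\alpha_1\ \cdots\ \alpha_k\,]$ and the standard simplex. By convexity
this game has value at least $\varphi^\star$, so some $\bar N\in\cN$ satisfies
$|\bar N\bar F\alpha_j|\ge\varphi^\star$ for all $j$. These are closed
conditions on the compact set $\cN$. Hence one $\bar N$ satisfies them for all
$\alpha\in\cA$, and $\mu^\star\ge\varphi^\star$.

%===============================================================================
\section{Conclusion}
For constant attacks from a nonempty polyhedron, the steady-state detection game
of~\cite{Pan} lies between two linear programs for elementary reasons, and one
elimination shows that their values meet. The same lemma handles the transient
design. The elimination may generate very many inequalities, but it serves only
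as a proof: a filter is still computed from the linear program~\eqref{eq:P}.

%===============================================================================
\section*{Appendix I: Technical Proofs}

\subsection*{I.1. Proof of Theorem~\ref{thm:transient}}
Fix $\bar N\in\cN$ and put $g(\alpha)\Let\max_i|N_iF\basis\alpha|$. If
$(\bar N,\beta,\lambda)$ is feasible in~\eqref{eq:finite} and $\alpha\in\cA$,
then
\[
b^\top\lambda\le\lambda^\top A\alpha
=\sum_i(\beta_{2i}-\beta_{2i+1})N_iF\basis\alpha\le g(\alpha).
\]
Lemma~\ref{lem:elim} with $\cS=\{\pm N_0,\dots,\pm N_{d_N}\}$, $G=F\basis$ and
$M=A$ provides such $\beta$, $\lambda$ and $\alpha$ with equality. Thus, for each
$\bar N$, the maximum of~\eqref{eq:finite} over $(\beta,\lambda)$ equals
$\min_{\alpha\in\cA}g(\alpha)$. Now maximize over $\bar N$. The maximum is
attained because an infimum of continuous functions is upper semicontinuous and
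$\cN$ is compact and nonempty. \qed

\subsection*{I.2. Proof of Theorem~\ref{thm:steady}}
If $(\bar N,\lambda)$ is feasible in~\eqref{eq:P}, then
\begin{equation}\label{eq:lower}
b^\top\lambda\ \le\ \lambda^\top A\alpha\ =\ \bar N\bar F\alpha\ \le\
|\bar N\bar F\alpha|\qquad\text{for all }\alpha\in\cA .
\end{equation}
If $(v_1,v_2,w,\alpha)$ is feasible in~\eqref{eq:D}, then
\begin{equation}\label{eq:upper}
|\bar N\bar F\alpha|\ =\ |\bar N(v_1-v_2)|\ \le\ \eta\,\one^\top(v_1+v_2)
\qquad\text{for all }\bar N\in\cN .
\end{equation}
Hence $P\le\mu^\star\le\varphi^\star\le D$, and it suffices to find feasible
points of the two programs with equal objective values.

Apply Lemma~\ref{lem:elim} with
\[
z=\begin{bmatrix}\alpha\\ w\end{bmatrix},\qquad
\cS=\{-\eta,\eta\}^m,\qquad
G=\begin{bmatrix}\bar F&-\bar H\end{bmatrix},\qquad
M=\begin{bmatrix}A&0\end{bmatrix},
\]
so that $g(z)=\eta\|\bar F\alpha-\bar Hw\|_1$. It gives $\alpha^\star\in\cA$,
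$w^\star$, $\lambda^\star\ge0$ and $\bar N^\star\Let s^\star\in[-\eta,\eta]^m$
such that
\[
\bar N^\star\bar F=\lambda^{\star\top}A,\qquad
\bar N^\star\bar H=0,\qquad
b^\top\lambda^\star=\eta\|\bar F\alpha^\star-\bar Hw^\star\|_1 .
\]
By the first two identities, $(\bar N^\star,\lambda^\star)$ is feasible
in~\eqref{eq:P}. Let $v_1^\star$ and $v_2^\star$ be the positive and negative
parts of $\bar F\alpha^\star-\bar Hw^\star$. Then
$(v_1^\star,v_2^\star,w^\star,\alpha^\star)$ is feasible in~\eqref{eq:D}, and by
the third identity its objective value is $b^\top\lambda^\star$. So both points
are optimal and $P=\mu^\star=\varphi^\star=D$.

Evaluated at any optimal solutions, \eqref{eq:lower} and~\eqref{eq:upper}
become~\eqref{eq:saddle}. In particular, the outer extrema in~\eqref{eq:game}
are attained. The inner maximum is attained since $\cN$ is compact, and the
inner minimum by Lemma~\ref{lem:elim} with $\cS=\{\pm\bar N\}$, $G=\bar F$ and
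$M=A$. \qed

%===============================================================================
\begin{thebibliography}{99}

\bibitem{Charnes}
{\sc A.~Charnes}, {\em Constrained games and linear programming}, Proceedings of
the National Academy of Sciences, 39 (1953), pp.~639--641.

\bibitem{Dantzig}
{\sc G.~B. Dantzig and B.~C. Eaves}, {\em Fourier--Motzkin elimination and its
dual}, Journal of Combinatorial Theory, Series A, 14 (1973), pp.~288--297.

\bibitem{Kuhn}
{\sc H.~W. Kuhn}, {\em Solvability and consistency for linear equations and
inequalities}, The American Mathematical Monthly, 63 (1956), pp.~217--232.

\bibitem{Liu}
{\sc Y.~Liu, P.~Ning, and M.~K. Reiter}, {\em False data injection attacks
against state estimation in electric power grids}, in 16th ACM Conference on
Computer and Communications Security, 2009, pp.~21--32.

\bibitem{Luenberger}
{\sc D.~G. Luenberger}, {\em Optimization by Vector Space Methods}, Wiley, 1969.

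\bibitem{Martin}
{\sc R.~K. Martin}, {\em Large Scale Linear and Integer Optimization: A Unified
Approach}, Springer, 1999.

\bibitem{Esfahani}
{\sc P.~Mohajerin Esfahani and J.~Lygeros}, {\em A tractable fault detection and
isolation approach for nonlinear systems with probabilistic performance}, IEEE
Transactions on Automatic Control, 61 (2016), pp.~633--647.

\bibitem{Nyberg}
{\sc M.~Nyberg and E.~Frisk}, {\em Residual generation for fault diagnosis of
systems described by linear differential-algebraic equations}, IEEE Transactions
on Automatic Control, 51 (2006), pp.~1995--2000.

\bibitem{Pan}
{\sc K.~Pan, P.~Palensky, and P.~Mohajerin Esfahani}, {\em From static to dynamic
anomaly detection with application to power system cyber security},
arXiv:1904.09137, 2019. Statement numbers refer to the arXiv version.

\bibitem{PanHF}
{\sc K.~Pan, P.~Palensky, and P.~Mohajerin Esfahani}, {\em Dynamic anomaly
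detection with high-fidelity simulators: A convex optimization approach},
arXiv:2004.13927, 2020.

\bibitem{Vaserstein}
{\sc L.~N. Vaserstein}, {\em Matrix games, linear programming, and linear
approximation}, arXiv:cs/0609056, 2006.

\bibitem{Stengel}
{\sc B.~von Stengel}, {\em Zero-sum games and linear programming duality},
Mathematics of Operations Research, 49 (2024), pp.~1091--1108.

\bibitem{Voorneveld}
{\sc M.~Voorneveld}, {\em Von Neumann's minimax theorem through Fourier--Motzkin
elimination}, arXiv:2408.11504, 2024.

\bibitem{Wolfe}
{\sc P.~Wolfe}, {\em Determinateness of polyhedral games}, in Linear Inequalities
and Related Systems, Annals of Mathematics Studies 38, Princeton University
Press, 1956, pp.~195--198.

\end{thebibliography}

\end{document}
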